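# Dimension-Free Inverse Reinforcement Learning from Tasks with Known Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) explains demonstrated behavior by a reward function. Mandyam et al. (2024) proposed to learn this explanation from training tasks whose rewards are known, with no model of the dynamics or of the demonstrator. Their kernel method has no finite-sample guarantee and degrades as the number of reward parameters grows. We determine how many training tasks the problem requires, and find that the curse of dimensionality can be removed. With $A$ actions and horizon $H$, about $A^H/\varepsilon^4$ training tasks and $O(1/\varepsilon^2)$ samples per task suffice to infer a reward whose optimal policy is, on average, at most $\varepsilon$ worse than the demonstrator. This holds for linear rewards in every dimension, every state space, every task distribution and every demonstrator, however irrational. Conversely, about $A^H/\varepsilon^4$ tasks are necessary even for exactly optimal, perfectly observed experts, for all small $\varepsilon$ down to $A^{-(H-1)}$. At each fixed horizon the two bounds match up to logarithmic factors. With discount factor $\gamma$, the number of tasks is polynomial in $1/\varepsilon$, with optimal exponent $(2+o(1))\log A/\log(1/\gamma)$ as $A\to\infty$.

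## 1 Introduction

Most IRL methods rest on two models: one of the environment, and one of how the demonstrator turns a reward into behavior. In clinical or biological applications neither may be available. There may instead be an archive of earlier tasks in which both the objective and the behavior were recorded.

Mandyam et al. (2024) formalized this setting and introduced KD-BIRL. It estimates the likelihood $p(s,a\mid R)$ from the archive by conditional kernel density estimation. They prove asymptotic consistency when the likelihood is twice differentiable. They evaluate posterior draws by expected value difference (EVD), the value lost by planning with the inferred reward.

Their discussion leaves two difficulties open. Kernel estimators scale badly with the dimension of the reward, and suboptimal training demonstrations may damage the inference. There is also a third. For a deterministic optimal expert in a finite environment, the likelihood takes finitely many values as the reward varies, so it is smooth only if it is constant.

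These difficulties could belong to the problem itself. With unknown dynamics and an unknown demonstrator, the map from rewards to behavior is an essentially arbitrary function of many variables, which cannot be learned from a dimension-free number of examples. We show that small EVD can be achieved without learning that map. Our contributions are as follows.

1. We give a method whose EVD exceeds the demonstrator's own suboptimality by at most $\varepsilon$. The number of training tasks it needs does not depend on the reward dimension or the state space. No smoothness, coverage or rationality is assumed (Theorem 5.2(a)).
2. We show that the inferred reward remains trustworthy when the dynamics change. In any other environment, its optimal policy earns on average, up to $\varepsilon$, the value that it promises (Theorem 5.2(b)).
3. We prove lower bounds for all methods, even with optimal experts. They show that the factor $A^H$, the exponent $4$, and the $1/\varepsilon^2$ test samples are all necessary (Theorem 5.3).

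Sections 2 and 3 cover earlier work and definitions. Section 4 describes the method, Section 5 states the guarantees, and Section 6 discusses their limits. The proofs are in the appendices.

## 2 Related Work

**Single-task IRL.** Apprenticeship learning (Abbeel & Ng, 2004) and Bayesian IRL (Ramachandran & Amir, 2007) repeatedly solve the underlying decision process. The fast rates of Schlaginhaufen & Kamgarpour (2026) allow general state spaces, but also use access to that process. Our learner has neither a simulator nor a planner.

**IRL with supplementary tasks.** Behavior alone cannot identify the reward of a demonstrator with unknown biases (Armstrong & Mindermann, 2018). Shah et al. (2019) studied empirically whether tasks with known rewards remove this obstacle when the dynamics are given. Tran et al. (2026) study multi-task IRL with unknown rewards in finite environments. The closest work is Mandyam et al. (2024), whose data model, feature-based rewards and evaluation metric we adopt.

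**Decision calibration.** A forecast is decision calibrated if agents who optimize against it correctly anticipate their payoff (Zhao et al., 2021; Noarov et al., 2023). Our decomposition of the EVD follows Gopalan et al. (2023). The closest result is that of Tang et al. (2025), who obtain dimension-free decision calibration for smoothed responses, with sample size polynomial in the number of decisions. In our problem a decision is a policy, and the number of policies is unbounded even for $A=2$ and $H=1$. Their lower bound concerns auditing a given forecast, whereas ours concerns learning.

**Techniques.** The fixed-point step of our method is defensive forecasting (Vovk et al., 2005; Foster & Hart, 2021). We also use Gaussian smoothing (Abernethy et al., 2014), Gaussian priors for linear classes (Langford & Shawe-Taylor, 2002), and chained exponential weights (Gaillard & Gerchinovitz, 2015). Our description of value functions is related to approximate description length (Daniely & Granot, 2019). Its convex-hull step adapts multilevel sampling (Carl et al., 1999; Giles, 2008), which Meunier et al. (2025) have applied to planning. Trading the size of the state space for an exponential in the horizon goes back to Kearns et al. (2002), who assume a simulator.

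## 3 Preliminaries

Throughout, $B$ is the Euclidean unit ball of $\mathbb R^d$ and $Z\sim N(0,I_d)$. The letter $C$ denotes absolute constants that may change from line to line.

### 3.1 Feature-based rewards

An *environment* $M$ consists of a standard Borel state space, an action set $\{1,\dots,A\}$ with $A\ge2$, an initial distribution, a transition kernel, and measurable features $\phi(s,a)\in B$. A vector $v\in\mathbb R^d$ defines the reward $\langle v,\phi(s,a)\rangle$. Step $h\ge 1$ has weight $c_h$, and we consider two cases:

- *Episodic:* $c_h=1/H$ for $h\le H$, and $c_h=0$ afterwards.
- *Discounted:* $c_h=(1-\gamma)\gamma^{h-1}$, with $0<\gamma<1$.

A policy $\pi$ may be randomized and history dependent. It has occupancy measure $\mu^\pi=\sum_h c_h\,\mathrm{Law}_\pi(s_h,a_h)$ and feature expectation $x^\pi=\int\phi\,d\mu^\pi$. The optimal value is
$$V_M(v)=\sup_\pi\langle v,x^\pi\rangle .$$
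Let $\pi_v$ be the greedy optimal policy, with ties resolved toward the smallest action, and let $\psi_M(v)=x^{\pi_v}$. When the true reward is $w$, planning with $v$ loses
$$\mathrm{EVD}(w,v)=V_M(w)-\langle w,\psi_M(v)\rangle .$$
The function $V_M$ is convex and 1-Lipschitz, and $\psi_M(v)$ is a subgradient at $v$. Hence $\psi_M=\nabla V_M$ almost everywhere.

### 3.2 Problem Setting

A *task* is a pair $(w,\pi)$ consisting of a reward $w\in B$ and a demonstrator's policy. Tasks are drawn independently from an unknown distribution and share an unknown environment $M$. Each task yields $n$ independent samples from $\mu^\pi$, and $\hat x$ denotes their average feature vector.

The learner sees the rewards and samples of $T$ training tasks. It also sees the samples of a test task, whose reward $w^\star$ is hidden. It returns a distribution over rewards, from which $\hat w$ is drawn. Expectations are over the tasks, the samples and this draw.

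The demonstrator's average suboptimality is
$$\Delta=\mathbb E\big[V_M(w)-\langle w,x^\pi\rangle\big].$$
Experts are *optimal* if $\Delta=0$.

Fix $A$ and the weights. Let $T^\star(\varepsilon)$ be the least $T$ for which some $n$ and some learner guarantee $\mathbb E\,\mathrm{EVD}(w^\star,\hat w)\le\varepsilon$ for all dimensions, environments and task distributions with optimal experts.

### 3.3 Randomized descriptions of functions

Write $\|X\|_{\rm sg}=\inf\{t>0:\mathbb E e^{X^2/t^2}\le2\}$ for the sub-Gaussian norm. Let $\mathcal C$ be the space of continuous functions $B\to[-1,1]$. Fix $\theta\in(0,1]$ and put $p=2+\theta$.

A class $\mathcal F\subseteq\mathcal C$ has *cost* $K$ if, for every $\eta>0$, there is a prior $\mathsf P_\eta$ on $\mathcal C$ with the following property. Each $f\in\mathcal F$ has a distribution $\mathsf Q_{f,\eta}$ such that
$$\mathrm{KL}(\mathsf Q_{f,\eta}\|\mathsf P_\eta)\le K\eta^{-p},\qquad \sup_{v\in B}\|g(v)-f(v)\|_{\rm sg}\le\eta\quad\text{for } g\sim\mathsf Q_{f,\eta}.$$

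For $j\ge1$, let $\mathsf P^j$ be the law of $\xi=g-g'$, where $g\sim\mathsf P_{2^{-j}}$ and $g'\sim\mathsf P_{2^{1-j}}$ are independent. For $j=1$ we take $g'=0$ instead. Define $\mathsf Q_f^j$ in the same way. The triangle inequality and telescoping give, for all $v\in B$ and $J\ge1$,
$$\mathrm{KL}(\mathsf Q_f^j\|\mathsf P^j)\le2K2^{jp},\qquad \|\xi(v)\|_{\rm sg}\le3\cdot2^{-j}\ \text{ under }\mathsf Q_f^j,\qquad \Big|f(v)-\sum_{j\le J}\mathbb E_{\mathsf Q_f^j}\xi(v)\Big|\le2^{-J}.\tag{1}$$

## 4 Methods

The method forecasts $w$ from $\hat x$. It keeps the forecast error nearly uncorrelated with the features of the policy that would be planned from the forecast, and not positively correlated with the demonstrator's features. Since the environment is unknown, the first requirement is imposed for all environments at once.

Set
$$\Gamma=\Big(\sum_h hc_h\Big)\log_2A,\qquad \sigma=\frac{\varepsilon}{24\Gamma},\qquad \eta=\frac{\varepsilon\sigma}{56}.$$
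Let $J\ge1$ be the least integer with $7J^{3/2}2^{-J}\le\eta$. In the discounted case, set $H=\lceil\log(1/\eta)/\log(1/\gamma)\rceil$. In both cases $\sum_{h>H}c_h\le\eta$.

### 4.1 A prior over value functions

Let $\mathcal L$ consist of the functions $v\mapsto(\langle y,v\rangle+b)/2$ with $y\in B$ and $|b|\le1$. Starting from $\mathcal U_{H+1}=\{0\}$, define
$$\mathcal U_h=\overline{\mathrm{conv}}\Big\{\max_{1\le a\le A}(c_h\ell_a+u_a):\ \ell_a\in\mathcal L,\ u_a\in\mathcal U_{h+1}\Big\},\qquad \mathcal U=\mathcal U_1\cup(-\mathcal U_1).$$
The closure is in the uniform norm. This is the Bellman recursion, with the convex hull standing for an arbitrary transition. Lemma 5.1 constructs priors under which $\mathcal U$ has a cost $K$ that is independent of $d$.

Put $a_j=3\sqrt J\,2^{-j}$ and $\lambda_j=a_j^{-1}\sqrt{2K2^{jp}/T}$. Let $[\cdot]_j$ denote clipping to $[-a_j,a_j]$. Given a sequence $(v_t,y_t)\in B\times\mathbb R$, define Gibbs posteriors and the sum of their means:
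$$\mathsf P_t^j(d\xi)\propto\exp\Big(\lambda_j\sum_{i<t}y_i[\xi(v_i)]_j\Big)\mathsf P^j(d\xi),\qquad F_t(v)=\sum_{j=1}^J\int[\xi(v)]_j\,\mathsf P_t^j(d\xi).\tag{2}$$

### 4.2 Calibrated reward inference

Let $(w_t,\hat x_t)_{t\le T}$ be the training data, and set $\beta_1=0$. For $t=1,\dots,T$, perform these steps.

1. For $z\in\mathbb R^d$, let $F_t^z$ be the function (2) computed from the earlier forecasts $v_i$ and the numbers $y_i=\langle z,v_i-w_i\rangle$. Set
$$G_t(v)=\tfrac2\sigma\,\mathbb E_Z\big[Z\,F_t^Z(v)\big].$$
2. For $x\in B$, let $f_t(x)$ be the lexicographically smallest $v\in B$ satisfying
$$\langle G_t(v)-\beta_tx,\ v-w\rangle\le0\quad\text{for all }w\in B.\tag{3}$$
3. Set $v_t=f_t(\hat x_t)$. Let $\beta_{t+1}$ be the projection of $\beta_t-\langle v_t-w_t,\hat x_t\rangle/(2\sqrt T)$ onto $[0,1]$.

The solutions of (3) are the fixed points of the continuous map $v\mapsto\mathrm{Proj}_B(v-G_t(v)+\beta_tx)$. By Brouwer's theorem they form a nonempty compact set.

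Given the test average $\hat x^\star$, the method returns
$$\hat w\sim\frac1T\sum_{t=1}^TN\big(f_t(\hat x^\star),\sigma^2I_d\big).\tag{4}$$

## 5 Theoretical Guarantees

We begin with the class of value functions. Its elements come from arbitrarily large state spaces, but each Bellman step multiplies its cost by little more than $A$.

**Lemma 5.1.** *For every $d$ and every $\theta\in(0,1]$, the class $\mathcal U$ has cost $K=\big(CA\log^{3/2}(2A)\,\theta^{-2}\big)^H$.*

This leads to the main upper bound.

**Theorem 5.2.** *Let $0<\varepsilon<1$ and $n\ge16/\varepsilon^2$. In the episodic case, put $L=2+\log A+H^{-1}\log(1/\varepsilon)$, take $\theta=1/L$, and suppose*
$$T\ge L^{CH}\,\frac{A^H}{\varepsilon^4}.$$
*In the discounted case, take $\theta=1$ and suppose*
$$T\ge C_{A,\gamma}\;\varepsilon^{-7-(2\log A+3\log\log(2A)+C)/\log(1/\gamma)}.$$
*For every dimension, environment and task distribution, the output (4) has the following properties.*

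*(a) $\mathbb E\,\mathrm{EVD}(w^\star,\hat w)\le\Delta+\varepsilon$.*

*(b) For every fixed environment $M'$ with the same $d$, $A$ and weights,*
$$\big|\mathbb E\,V_{M'}(\hat w)-\mathbb E\langle w^\star,\psi_{M'}(\hat w)\rangle\big|\le\varepsilon .$$

In part (b), $V_{M'}(\hat w)$ is the value promised by the inferred reward, and the other term is the true value of the resulting plan. The environment $M'$ need not share states or dynamics with $M$.

The exponent $4$ arises as follows. Adding noise of size $\sigma\approx\varepsilon$ to a reward costs about $\varepsilon$. An error $\eta$ in the value function can then move the planned features by $\eta/\sigma$. Values must therefore be controlled to accuracy $\varepsilon^2$, which takes about $A^H/\varepsilon^4$ tasks. The next theorem shows that no method avoids this.

**Theorem 5.3.** *The following hold for finite environments and optimal experts, even if the learner knows the state space and the features.*

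*(a) In the episodic case, let $H\ge2$ and $A^{-(H-1)}\le\varepsilon\le(H\log_2A)^{-C}$. Then*
$$T^\star(\varepsilon)\ge(H\log_2A)^{-C}\,\frac{A^H}{\varepsilon^4}.$$
*The hard instances have dimension at most $1+5H\log_2A+A/\varepsilon$.*

*(b) In the discounted case, let $\gamma A>1$. As $\varepsilon\to0$,*
$$T^\star(\varepsilon)\ge\varepsilon^{\,1-2\log A/\log(1/\gamma)+o(1)}.$$

*(c) With any finite amount of training data and $n$ test samples, every learner has expected EVD at least $(1-c_1)/(32\sqrt n)$ on some instance.*

*Parts (a) and (b) remain true if the learner is given the exact trajectory distribution of every training and test expert.*

Combining the two theorems gives the following.

**Corollary 5.4.** *In the range of Theorem 5.3(a),*
$$(H\log_2A)^{-C}\le\frac{T^\star(\varepsilon)}{A^H\varepsilon^{-4}}\le(2+2\log A)^{CH}.$$
*In the discounted case with $\gamma$ fixed, the lower and upper limits of $\log T^\star(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ are both $(2+o(1))\log A/\log(1/\gamma)$ as $A\to\infty$.*

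The upper bound allows arbitrary demonstrators, while the lower bound uses optimal ones. Within these factors, matching an irrational demonstrator is no harder in the worst case than matching a perfect one.

Appendix A proves Lemma 5.1 and Theorem 5.2. Appendix B proves Theorem 5.3.

## 6 Discussion

Tasks with known rewards can replace both a model of the environment and a model of the demonstrator, in any reward dimension. The number of tasks required is governed by the number of action sequences. In the hard instances, the inferred reward sends the planner into a part of the environment that no expert visits. More demonstrations of the same tasks cannot prevent this.

**Limitations.** The results are statistical, and we do not claim that the method is computationally efficient. The distribution (4) is not a Bayes posterior for $w^\star$. Its guarantees concern value, averaged over tasks, and do not give recovery of $w^\star$ in norm. Rewards and features are normalized in Euclidean norm, and training and test tasks must come from the same distribution. For fixed $A$ and growing $H$, the episodic bounds differ by a factor $2^{O(H)}$.

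**Future Work.** The exact dependence on $\varepsilon$ below $A^{-(H-1)}$ remains open. It would also be useful to know which assumptions on the dynamics remove the factor $A^H$, and whether it persists when the reward distribution is known.

## A Proofs for Lemma 5.1 and Theorem 5.2

We use the following facts about the sub-Gaussian norm.

- $\mathbb E|X|\le\|X\|_{\rm sg}$ and $\mathbb P(|X|>x)\le2\exp(-x^2/\|X\|_{\rm sg}^2)$.
- A variable bounded by $c$ has norm at most $3c/2$, and an $N(0,s^2)$ variable has norm at most $2s$.
- For independent variables, $\|\sum_i(X_i-\mathbb EX_i)\|_{\rm sg}^2\le C\sum_i\|X_i\|_{\rm sg}^2$ (Vershynin, 2018, Proposition 2.6.1 and Lemma 2.6.8).
- $\|\max_{a\le A}|X_a|\|_{\rm sg}\le\sqrt{\log_2(2A)}\,\max_a\|X_a\|_{\rm sg}$. To see this, bound the exponential moment of the maximum by $2A$ and apply Jensen's inequality.

### A.1 Proof of Lemma 5.1

A random function may be built on any probability space and then clipped to $[-1,1]$. This increases neither the divergence nor the error. At accuracy $\eta\ge2$ the zero function describes every element of $\mathcal C$. In this proof $\eta$ is therefore an arbitrary number in $(0,2)$.

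*Affine functions.* Give the parameter $(y,b)$ the prior $N(0,\eta^2I/4)$. Describe an element of $\mathcal L$ by shifting this Gaussian to its parameter. The divergence is at most $4/\eta^2\le8\eta^{-p}$. The error at any $v\in B$ is a centered Gaussian with standard deviation at most $\eta/2$. Thus $\mathcal L$ has cost $8$, and so does $c_h\mathcal L\subseteq\mathcal L$.

*Maxima.* Suppose $\mathcal U_{h+1}$ has cost $K\ge8$. Describe the $2A$ functions $c_h\ell_a$ and $u_a$ independently, each at accuracy $\eta/(2\sqrt{\log_2(2A)})$. The resulting description of $\max_a(c_h\ell_a+u_a)$ has error at most $\eta$. Divergences add and $p\le3$, so the class of these maxima has cost $16A\log_2^{3/2}(2A)\,K$.

*Convex hulls.* Suppose $\mathcal F$ has cost $K$. For a finite convex combination $f=\sum_i\alpha_if_i$, put $\mathsf Q_f^j=\sum_i\alpha_i\mathsf Q_{f_i}^j$. All three statements in (1) survive mixing.

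Fix a level $m\ge 1$. For each $j\le m$, draw $N_j=\lceil2^{(2+\theta/2)(m-j)}\rceil$ independent functions $\xi_{j,i}\sim\mathsf Q_f^j$, independently across levels, and set
$$g=\sum_{j\le m}\frac1{N_j}\sum_{i\le N_j}\xi_{j,i}.$$
The prior is the same construction with $\mathsf P^j$ in place of $\mathsf Q_f^j$. Since $\sum_{i\ge0}2^{-\theta i/2}\le4/\theta$, the error satisfies
$$\|g(v)-f(v)\|_{\rm sg}\le\tfrac32\,2^{-m}+C\Big(\sum_{j\le m}\frac{4^{-j}}{N_j}\Big)^{1/2}\le C\theta^{-1/2}2^{-m}.$$
The divergence is at most
$$\sum_{j\le m}2K2^{jp}N_j\le4K2^{mp}\sum_{j\le m}2^{-\theta(m-j)/2}\le\frac{16K2^{mp}}\theta .$$

Take the least $m$ for which the error bound is at most $\eta/2$, so that $2^m\le C\theta^{-1/2}/\eta$. The remaining $\eta/2$ accommodates uniform limits. Hence $\overline{\mathrm{conv}}\,\mathcal F$ has cost $C\theta^{-1-p/2}K\le C\theta^{-2}K$, where we used $\theta^{-\theta/2}\le2$.

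Apply the last two steps $H$ times, starting from $\mathcal U_{H+1}=\{0\}$. Finally, mix each prior equally with its reflection. This covers $-\mathcal U_1$ and adds at most $\log2\le8\eta^{-p}$ to the divergence. ∎

### A.2 Two auxiliary lemmas

From now on, $\eta$, $\sigma$ and $J$ are as in Section 4.

**Lemma A.1.** *Suppose $T\ge K2^{Jp}$. For every sequence $(v_t,y_t)\in B\times\mathbb R$ and every $u\in\mathcal U$, the functions (2) satisfy*
$$\sum_{t=1}^Ty_t\big(u(v_t)-F_t(v_t)\big)\le\eta\Big(T+\sum_{t=1}^Ty_t^2\Big).$$

*Proof.* Write $S=T+\sum_ty_t^2$ and $b_j=2K2^{jp}$, and let $F_{t,j}$ be the $j$th summand of $F_t$. Consider
$$\log\int\exp\Big(\lambda_j\sum_{t\le T}y_t[\xi(v_t)]_j\Big)\mathsf P^j(d\xi).$$
By the variational formula for KL divergence and (1), this is at least $\lambda_j\sum_ty_t\,\mathbb E_{\mathsf Q_u^j}[\xi(v_t)]_j-b_j$. By telescoping and Hoeffding's lemma, it is at most $\lambda_j\sum_ty_tF_{t,j}(v_t)+\frac12\lambda_j^2a_j^2\sum_ty_t^2$. Therefore
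$$\sum_ty_t\Big(\mathbb E_{\mathsf Q_u^j}[\xi(v_t)]_j-F_{t,j}(v_t)\Big)\le a_j\sqrt{b_j/T}\;S\le3\sqrt{2J}\,2^{-J}S.$$
The last step uses $T\ge K2^{Jp}$, $p\ge2$ and $j\le J$.

Integrating the sub-Gaussian tail shows that clipping changes $\mathbb E_{\mathsf Q_u^j}\xi(v)$ by at most $3\cdot2^{-j}e^{-J}$. By (1), the clipped means thus sum to within $4\cdot2^{-J}$ of $u(v)$. Since $\sum_t|y_t|\le S/2$, the left side of the lemma is at most
$$(3\sqrt2\,J^{3/2}+2)\,2^{-J}S\le\eta S.\qquad∎$$

**Lemma A.2.** *For an environment $M$, let $Y(z)=\sum_hc_h\sup_\pi\mathbb E_\pi\langle\phi(s_h,a_h),z\rangle^2$.*

*(i) We have $(\mathbb E\,Y(Z)^2)^{1/2}\le6\Gamma$ and $\mathbb E\sup_\pi|\langle Z,x^\pi\rangle|\le3\Gamma$.*

*(ii) For each $z\in\mathbb R^d$ there is $u_z\in\mathcal U_1$ such that, for all $v\in B$,*
$$|V_M(v+\sigma z)-2u_z(v)|\le\sigma^2Y(z)/4+2\eta .$$

*Proof.* (i) Let $Y_h(z)$ be the supremum at step $h$, and let $r=2h\log_2A\ge2$. Under any policy, the law of the first $h$ steps has density at most $A^h$ with respect to its law under uniformly random actions. Jensen's inequality gives
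$$Y_h(z)^r\le A^h\,\mathbb E_{\rm unif}|\langle\phi(s_h,a_h),z\rangle|^{2r}.$$
Hence $\mathbb E\,Y_h(Z)^r\le A^h(2r)^r$. Since $A^{h/r}=\sqrt2$, the $L^2$ norm of $Y_h(Z)$ is at most $2\sqrt2\,r\le6h\log_2A$. Summing with weights $c_h$ proves the first bound. The second follows from $|\langle z,x^\pi\rangle|\le\sqrt{Y(z)}$ and $\Gamma\ge1$.

(ii) In the reward, replace $\sigma\langle\phi,z\rangle$ by its clipping to $[-1,1]$. Since $(|t|-1)_+\le t^2/4$, this changes the value of any policy by at most $\sigma^2Y(z)/4$. The new rewards are bounded by $2$, so discarding the steps after $H$ changes values by at most $2\eta$.

Let $2u_z(v)$ be the optimal value of the resulting problem. Half of each of its rewards, as a function of $v$, lies in $\mathcal L$. An average of functions from a closed convex subset of $\mathcal C$ stays in that subset. Backward induction in the Bellman equation therefore gives $u_z\in\mathcal U_1$. ∎

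### A.3 Proof of Theorem 5.2

*Step 1: the sample size.* We check that $T\ge K2^{Jp}$. We have $\eta=\varepsilon^2/(1344\Gamma)$ and $2^J\le C\eta^{-1}\log^{3/2}(1/\eta)$. Thus
$$K2^{Jp}\le C\big(CA\log^{3/2}(2A)\,\theta^{-2}\big)^H\,\Gamma^3\,\varepsilon^{-4-2\theta}\log^{9/2}(1/\eta).$$
In the episodic case $\varepsilon^{-2\theta}\le e^{2H}$, and both $\Gamma$ and $\log(1/\eta)$ are at most $CHL$. As $L\ge2$, the right side is at most $L^{CH}A^H\varepsilon^{-4}$. In the discounted case, substitute $\theta=1$ and $H\le2\log(1/\varepsilon)/\log(1/\gamma)+C_{A,\gamma}$. In both cases Lemma A.1 applies, and $T\ge\eta^{-2}\ge256/\varepsilon^2$.

*Step 2: calibration on the training sequence.* For an environment $M'$, put $\bar\psi_{M'}(v)=\mathbb E_Z\psi_{M'}(v+\sigma Z)$. We claim that for every training sequence, every $M'$, every sign $\varsigma\in\{\pm1\}$ and every $\beta\in\{0,1\}$,
$$\frac1T\sum_{t=1}^T\big\langle v_t-w_t,\ \varsigma\bar\psi_{M'}(v_t)-\beta\hat x_t\big\rangle\le\frac\varepsilon2.\tag{5}$$
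Split the second argument as
$$\big(\varsigma\bar\psi_{M'}(v_t)-G_t(v_t)\big)+\big(G_t(v_t)-\beta_t\hat x_t\big)+(\beta_t-\beta)\hat x_t .$$

The middle part contributes at most $0$, by (3).

For the last part, put $r_t=\langle v_t-w_t,\hat x_t\rangle\in[-2,2]$. The update of $\beta_t$ gives
$$(\beta_{t+1}-\beta)^2\le(\beta_t-\beta)^2-(\beta_t-\beta)r_t/\sqrt T+1/T.$$
Summing shows that this part contributes at most $2/\sqrt T\le\varepsilon/8$.

For the first part, Gaussian integration by parts gives $\bar\psi_{M'}(v)=\sigma^{-1}\mathbb E_Z[Z\,V_{M'}(v+\sigma Z)]$. With $y_t(z)=\langle z,v_t-w_t\rangle$, its contribution is therefore
$$\frac1{\sigma T}\,\mathbb E_Z\sum_ty_t(Z)\big(\varsigma V_{M'}(v_t+\sigma Z)-2F_t^Z(v_t)\big).$$
For each $z$, apply Lemma A.2(ii) to $M'$, and then Lemma A.1 with $u=\varsigma u_z$. The sum is at most
$$2\eta\Big(T+\sum_ty_t(z)^2\Big)+\Big(\frac{\sigma^2Y(z)}4+2\eta\Big)\sum_t|y_t(z)| .$$
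The forecasts $v_t$ do not depend on $z$, so $\mathbb E_Z\,y_t(Z)^2\le4$. By Cauchy–Schwarz and Lemma A.2(i), the first part contributes at most
$$\frac{10\eta+3\sigma^2\Gamma+4\eta}{\sigma}=\frac\varepsilon4+\frac\varepsilon8 .$$
This proves (5).

*Step 3: the test task.* Write $\hat w=v+\sigma Z$, where $v=f_t(\hat x^\star)$ for a uniformly random $t$. The map $f_t$ depends only on the first $t-1$ training tasks. Hence $(f_t,w^\star,\hat x^\star)$ and $(f_t,w_t,\hat x_t)$ have the same law, and (5) gives
$$\mathbb E\big\langle v-w^\star,\ \varsigma\bar\psi_{M'}(v)-\beta\hat x^\star\big\rangle\le\varepsilon/2.\tag{6}$$

Let $x^\star$ be the test demonstrator's feature expectation. Then $\mathbb E\langle w^\star,\hat x^\star-x^\star\rangle=0$ and $\mathbb E|\hat x^\star-x^\star|\le n^{-1/2}\le\varepsilon/4$. Therefore
$$\begin{aligned}\mathbb E\,\mathrm{EVD}(w^\star,\hat w)-\Delta&=\mathbb E\langle w^\star,\hat x^\star-\bar\psi_M(v)\rangle\\&=\mathbb E\langle v-w^\star,\bar\psi_M(v)-\hat x^\star\rangle+\mathbb E\langle v,\hat x^\star-x^\star\rangle+\mathbb E\langle v,x^\star-\bar\psi_M(v)\rangle .\end{aligned}$$
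The first term is at most $\varepsilon/2$ by (6), and the second is at most $\varepsilon/4$.

For the third, the demonstrator's policy is available to the planner. So $\langle v+\sigma Z,\ x^\star-\psi_M(v+\sigma Z)\rangle\le0$. Averaging over $Z$ and using Lemma A.2(i),
$$\langle v,x^\star-\bar\psi_M(v)\rangle\le\sigma\,\mathbb E_Z\langle Z,\psi_M(v+\sigma Z)\rangle\le3\sigma\Gamma=\varepsilon/8 .$$
This proves (a).

For (b), use $V_{M'}(\hat w)=\langle\hat w,\psi_{M'}(\hat w)\rangle$ to write the difference as
$$\mathbb E\langle v-w^\star,\bar\psi_{M'}(v)\rangle+\sigma\,\mathbb E\langle Z,\psi_{M'}(v+\sigma Z)\rangle .$$
By (6) with $\beta=0$ and both signs, the first term has absolute value at most $\varepsilon/2$. By Lemma A.2(i), the second has absolute value at most $\varepsilon/8$. ∎

## B Proof of Theorem 5.3

The notation introduced in this appendix is local to it.

The construction offers the planner many options that experts never take. One option, depending on the task, carries a hidden bonus of order $\varepsilon^2$ and a true penalty of order $\varepsilon$. A learner that cannot tell which option is penalized will be drawn to it by the bonus. Other parts of the environment penalize every way of suppressing the bonus.

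**Proposition B.1.** *Let $1\le\tau<H$ be integers with $c_H>0$. Put $D=A^\tau-1$ and $\ell=\lfloor\log_2A^{H-\tau}\rfloor-1$. Let $k$ be an integer with $2^k\ge D$, and put $q=k+\ell$ and $R=2^k/D$. Suppose that $\rho$ satisfies*
$$\frac8D\le\rho\le\frac12,\qquad c_\tau\rho^2\le\frac{c_H}{1344\,q^4\sqrt R}.\tag{7}$$
*If $T\le2^{q-1}$, every learner has expected EVD at least $c_\tau\rho/(4096q^3)$ on some finite instance with optimal experts and $d=1+q+D$. This holds even when exact trajectory distributions are observed.*

Write a reward as $v=(v_0,y,z)\in\mathbb R\times\mathbb R^q\times\mathbb R^D$, with $y=(y',y'')\in\mathbb R^\ell\times\mathbb R^k$. We say that an action at step $h$ *pays* a linear form in $v$ if its weighted reward $c_h\langle\phi,v\rangle$ equals that form. Any form of norm at most $c_h$ can be paid. Payments that are not mentioned are zero, and each branch ends in an absorbing state with zero features.

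A task has a uniformly random *type* $u=(u',u'')\in\{0,1\}^\ell\times\{0,1\}^k$. An instance is specified by a hidden map $\iota:\{0,1\}^q\to\{1,\dots,D\}$. The reward of type $u$ is
$$w(u)=(1,u,e_{\iota(u)})/\nu,\qquad\nu=\sqrt{q+2},$$
where $e_i$ is the $i$th basis vector. Its expert is $\pi_{w(u)}$.

Put $\kappa=1/(4q)$. Call $v$ *aligned* with $u$ if $v_0>0$ and $\|y/v_0-u\|_\infty\le\kappa$.

### B.1 Encoding the hidden map in the dynamics

For $I\subseteq\{1,\dots,k\}$ let $\chi_I(b)=(-1)^{\sum_{l\in I}b_l}$. For $1\le i\le D$ and $a\in\{0,1\}^\ell$, put
$$X_{i,a,I}=\sum_{b\in\{0,1\}^k}\big(\mathbf 1\{\iota(a,b)=i\}-1/D\big)\chi_I(b).$$
Call $\iota$ *flat* if $|X_{i,a,I}|\le8q\sqrt R$ for all $i,a,I$.

Suppose $\iota$ is uniformly random. Then $X_{i,a,I}$ is a sum of independent centered terms bounded by $1$, with total variance at most $R$, and $R\ge1$. Bernstein's inequality gives $\mathbb P(|X_{i,a,I}|>8q\sqrt R)\le2e^{-6q}$. There are at most $4^q$ triples, so
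$$\mathbb P(\iota\text{ is not flat})\le1/16.\tag{8}$$

**Lemma B.2.** *Let $\iota$ be flat and $0<\eta\le c_H/(1344q^4\sqrt R)$. There are sub-environments $0,1,\dots,D$ occupying steps $\tau+1,\dots,H$, with optimal values $W_i$, that have two properties. Sub-environment $0$ does not depend on $\iota$. Whenever $v$ is aligned with $u$ and $i\ge1$,*
$$W_i(v)-W_0(v)=2\eta v_0\big(\mathbf 1\{\iota(u)=i\}-1/D\big).$$

*Proof.* By homogeneity it suffices to verify the identity when $v_0=1$. For aligned $v$, the sum $\Sigma_I=\sum_{l\in I}y''_l$ is within $1/4$ of the integer $\sum_{l\in I}u''_l$. Consequently
$$\chi_I(u'')=(v_0)_++\sum_{r=1}^k4(-1)^r\Big[\big(\Sigma_I-(r-\tfrac34)v_0\big)_+-\big(\Sigma_I-(r-\tfrac14)v_0\big)_+\Big].$$
Indeed, the bracket equals $1/2$ when $r$ is at most that integer, and $0$ otherwise. Write the right side as $\sum_{j=0}^{2k}\alpha_j(f_{I,j}(v))_+$. Here $|\alpha_j|\le4$, each $f_{I,j}$ is a linear form of norm at most $2k$, and $(f_{I,j}(v))_+\le k$.

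Define $\zeta_{0,a,I,j}=0$ and, for $i\ge1$,
$$\zeta_{i,a,I,j}=\frac{\alpha_jX_{i,a,I}}{32q\sqrt R}\in[-1,1].$$
Put $\mu=64q(2k+1)\sqrt R\,\eta$, so that $\mu\le c_H/(7q^2)$.

On entry to sub-environment $i$, a uniformly random pair $(I,j)$ is drawn and recorded in the state. The next $H-\tau$ actions select a pair $(a,o)\in\{0,1\}^\ell\times\{0,1\}$ through a fixed surjection, which exists because $A^{H-\tau}\ge2^{\ell+1}$. The last action pays
$$\mu\Big[6q\sum_{l\le\ell}(2a_l-1)(y'_l-v_0/2)+o\,(1+\zeta_{i,a,I,j})f_{I,j}(v)\Big].$$
This form has norm at most $\mu(7q\ell+4k)\le c_H$.

For aligned $v$, every $a\ne u'$ makes the first term in the bracket at least $3q$ smaller than $a=u'$ does. After maximizing over $o$, the second term lies in $[0,2k]$. The optimal choice therefore has $a=u'$, and
$$W_i(v)-W_0(v)=\frac{\mu}{2^k(2k+1)}\sum_{I,j}\zeta_{i,u',I,j}\,(f_{I,j}(v))_+=2\eta\,2^{-k}\sum_IX_{i,u',I}\,\chi_I(u'').$$
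Fourier inversion on $\{0,1\}^k$ completes the proof. ∎

### B.2 Proof of Proposition B.1

*The environment.* Put $\delta=c_\tau\rho$ and $\eta=\delta\rho$. By (7), Lemma B.2 applies to every flat $\iota$. The initial state lies in one of four branches, each with probability $1/4$.

1. The state records a uniformly random pair $(l,t)$, with $1\le l\le q$ and $t\in\{-\kappa,\kappa,1-\kappa,1+\kappa\}$. Action 2 pays $\frac{c_1}2(y_l-tv_0)$.
2. The first $\tau$ actions select $i\in\{0,\dots,D\}$. A choice $i\ge1$ pays $\frac{c_\tau}2(-z_i-\rho v_0/2)$.
3. Action 2 pays $\frac{c_1}2\big(D^{-1}\sum_iz_i-\rho v_0/4\big)$.
4. The first $\tau$ actions select $i\in\{0,\dots,D\}$. A choice $i\ge1$ pays $-\delta z_i-\eta(1-2/D)v_0$. The agent then enters sub-environment $i$ of Lemma B.2.

All these forms have admissible norms. In branch 4, if $v$ is aligned with $u$, the advantage of choice $i\ge1$ over choice $0$ is
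$$\delta(-z_i+\rho v_0)\ \text{ if }i=\iota(u),\qquad\delta(-z_i-\rho v_0)\ \text{ otherwise.}\tag{9}$$

Take the state space to be the union of these finite state spaces over all flat $\iota$, with the parts that do not depend on $\iota$ shared. The features are then the same in all instances. Only the transitions into sub-environments $1,\dots,D$ depend on $\iota$.

*The experts.* In branch 1 the expert's behavior depends only on $u$. It chooses $0$ in branch 2. It chooses action 1 in branch 3, since $1/D-\rho/4\le-\rho/8$. By (9) it chooses $0$ in branch 4, after which its behavior depends only on $u$. The expert's trajectory distribution is thus a function of $u$ that does not involve $\iota$.

*Four ways to lose.* Let $u$ be the test type and $v$ the learner's output. Losses in the four branches are nonnegative, and they add.

(E1) Suppose $v$ is not aligned with $u$. Agreeing with the expert at the branch-1 states $(l,u_l-\kappa)$ and $(l,u_l+\kappa)$ requires
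$$(u_l-\kappa)v_0<y_l\le(u_l+\kappa)v_0 .$$
If this held for every $l$, then $v$ would be aligned. So $\pi_v$ errs at some state of probability $1/(16q)$, where it loses at least $c_1\kappa/(2\nu)$. The EVD is at least $c_1/(128q^2\nu)$.

In the remaining cases $v$ is aligned, and we rescale it so that $v_0=1$.

(E2) Suppose some $z_i\le-\rho$. Then $\pi_v$ makes a nonzero choice in branch 2. The EVD is at least $c_\tau\rho/(16\nu)$.

(E3) Suppose all $z_i>-\rho$, and at least $3D/4$ of them are at least $\rho$. Then $D^{-1}\sum_iz_i\ge\rho/2$, so $\pi_v$ takes action 2 in branch 3. The EVD is at least $c_1\rho/(64\nu)$.

(E4) Suppose all $z_i>-\rho$, and $z_{\iota(u)}<\rho$. By (9), $\pi_v$ chooses $\iota(u)$ in branch 4. Applying (9) to $w(u)$ shows that this loses at least $\delta(1-\rho)/\nu$ in that branch. The EVD is at least $c_\tau\rho/(8\nu)$.

Since $\nu\le2q$ and $c_1\ge c_\tau$, each case gives EVD at least $c_\tau\rho/(256q^3)$.

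*One of them is likely.* Draw $\iota$ uniformly. The learner's input is a function of the training types $u_t$, the values $\iota(u_t)$, and the test type $u$. This input, and hence the events (E1)–(E4), are defined whether or not $\iota$ is flat.

With probability at least $1/2$, the type $u$ differs from all training types. Conditionally on types for which this happens, $\iota(u)$ is uniform and independent of $v$. If none of (E1)–(E3) occurs, then more than $D/4$ coordinates satisfy $z_i<\rho$, so (E4) has conditional probability at least $1/4$.

One of the four events therefore occurs with probability at least $1/8$. By (8), there is a flat $\iota$ for which this probability is at least $1/16$. That instance has expected EVD at least $c_\tau\rho/(4096q^3)$. ∎

### B.3 Proofs of parts (a) and (b)

In both parts, let $\tau$ be the least integer with $A^\tau\ge1/\varepsilon$. Then $1/(2\varepsilon)\le D\le A/\varepsilon$. For a number $Q\ge1$ chosen below, put
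$$\rho=8192\,Q^3\varepsilon/c_\tau .$$
Then $\rho\ge8/D$. If (7) holds and $q\le Q$, Proposition B.1 gives expected EVD at least $2\varepsilon$ whenever $T\le2^{q-1}$. Since $2^\ell\ge A^{H-\tau}/4$ and $D\ge A^\tau/2$, it follows that
$$T^\star(\varepsilon)>2^{q-1}\ge RA^H/16.\tag{10}$$

*Part (a).* Put $\Lambda=H\log_2A\ge2$, $Q=5\Lambda$ and $\omega=1344Q^4\rho^2$. Then $\varepsilon^2\le\omega\le\Lambda^{C}\varepsilon^2$. The lower bound on $\varepsilon$ gives $\tau\le H-1$. The upper bound, with a large enough constant, gives $\rho\le1/2$ and $\omega\le1/2$.

Take the largest $k$ with $2^k\le D/\omega^2$. Then
$$1\le\frac1{2\omega^2}<R\le\frac1{\omega^2}.$$
Also $2^q\le A^H\varepsilon^{-4}\le A^{5H}$, so $q\le Q$. As $c_\tau=c_H$, condition (7) holds. Now (10) gives $T^\star(\varepsilon)\ge A^H/(32\omega^2)$, which is the claimed bound. The dimension is $1+q+D\le1+5\Lambda+A/\varepsilon$.

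*Part (b).* Put $p_0=\log A/\log(1/\gamma)>1$ and $Q=\log^2(1/\varepsilon)$. Then $c_\tau=\varepsilon^{1/p_0+o(1)}$ and $\rho=\varepsilon^{1-1/p_0+o(1)}\to0$.

Take the least $k$ with $2^k\ge D$, so that $1\le R\le2$. Take the largest $H$ with $c_H\ge2688\,Q^4c_\tau\rho^2$. Since $Q^4\rho^2\to0$, we have $H>\tau$ for small $\varepsilon$. Moreover
$$c_H=\varepsilon^{2-1/p_0+o(1)},\qquad A^H=(\gamma^H)^{-p_0}=\varepsilon^{1-2p_0+o(1)} .$$
Thus $q=O(\log(1/\varepsilon))\le Q$ for small $\varepsilon$, and (7) holds. The claim follows from (10). ∎

### B.4 Proof of part (c)

Assume $c_1<1$, since otherwise there is nothing to prove. Let $d=1$, let $w$ be uniform on $\{\pm1\}$, and put $\delta=1/(4\sqrt n)$.

The initial state $s$ is uniform on $\{1,\dots,N\}$ and has feature $0$. It carries a hidden sign $b_s$, and we draw these signs independently and uniformly. The next state is absorbing, with feature $+1$ or $-1$. The mean of this feature is $\delta b_s$ after action 1, and $-\delta b_s$ after any other action. The optimal expert takes action 1 if $b_s=w$ and action 2 otherwise. Its final feature therefore has mean $\delta w$.

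Give the learner entire trajectories. As $N\to\infty$, with probability tending to one, all observed initial states are distinct and $|N^{-1}\sum_sb_s|\le1/2$.

Given distinct initial states, the observed first actions are independent fair coins, independent of the rewards and of the final features. The only information about $w^\star$ is then $n$ independent signs with mean $\delta w^\star$. The KL divergence between their two possible laws is at most $3n\delta^2=3/16$. By Pinsker's inequality their total variation distance is below $1/3$. Hence $\mathbb P(\hat ww^\star\le0)\ge1/3-o(1)$.

If $\hat ww^\star<0$, the EVD is $2\delta(1-c_1)$. If $\hat w=0$, the planner always takes action 1, and the EVD is at least $\delta(1-c_1)/2$ when $|N^{-1}\sum_sb_s|\le1/2$.

For large $N$, the expected EVD averaged over the hidden signs is therefore at least $\delta(1-c_1)/8=(1-c_1)/(32\sqrt n)$. Some fixed choice of signs attains this bound. ∎
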